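# SELF-CONSISTENT CONFORMAL COVERAGE: A PROOF BY ONE SIGN INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-Consistent Conformal Prediction (SCCP) uses historical trajectories to calibrate prediction sets that will themselves influence treatment. Its main theorem guarantees asymptotic marginal coverage at every stage. The existing proof treats estimated coverage as a quotient: it finds the limits of the numerator and denominator, keeps the denominator away from zero, divides, and then revisits both terms to allow estimated weights. We replace these steps with one inequality. An estimation error of size $\varepsilon$ forces a certain weighted average to be nonnegative, although that average converges to $-\varepsilon$. This is the classical sign argument for monotone estimating equations, and it proves the full theorem without any estimate of the denominator. The same inequality more than halves the finite-sample error bound stated for SCCP and extends it to estimated policies.

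## 1 INTRODUCTION

A conformal prediction set keeps the outcomes whose nonconformity score $R$ is at most a threshold $q$. When clinicians act on that set, the threshold also determines the law $P_q$ of the outcome. Calibration must then aim for

$$\mathbb P_{P_q}\{R\le q\}\ge 1-\alpha. \tag{1}$$

Anonymous (2026) introduced SCCP to meet this requirement at each stage of a treatment process. SCCP estimates the coverage of each candidate threshold by a self-normalized importance-weighted average, and selects among candidates whose estimate reaches $1-\alpha$. Their main theorem, Proposition 2, says that the largest estimation error tends to zero and bounds the coverage shortfall of the selected schedule.

Its proof has to answer two questions. *(i) Why does reweighting recover deployment coverage? (ii) Why is the estimate accurate when the weights are both estimated and normalized by a random total?*

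The first is settled by a change of measure. Most of the existing argument concerns the second, where it has to control a quotient. Yet to decide whether a weighted mean exceeds a fixed number $x$, it suffices to subtract $x$ from each observation and look at the sign of the weighted sum. The normalization has no effect on that sign.

### 1.1 Our contribution

First, we give a complete proof of the SCCP theorem from one inequality and the weak law of large numbers. It needs no limit or lower bound for the denominator, no limit theorem for quotients, and no separate case for estimated policies. Second, we obtain a sharper finite-sample bound from the same inequality.

The procedure and the theorem belong to Anonymous (2026), and the sign argument is classical. Our contribution is to show that this argument replaces the whole quotient analysis. No result of the source paper is assumed.

## 2 PRELIMINARIES

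### 2.1 Recap: sequential treatment under feedback

A trajectory $\tau=(S_0,A_0,Y_1,S_1,\ldots,A_{T-1},Y_T,S_T)$ records states, treatments and outcomes. The calibration sample consists of $N$ independent draws from the historical law

$$P_\mu(d\tau)=p_0(ds_0)\prod_{h=0}^{T-1}\mu_h(a_h\mid s_h)\,K_h(dy_{h+1},ds_{h+1}\mid s_h,a_h). \tag{2}$$

Deploying threshold $q_h$ at stage $h$ replaces $\mu_h$ by a prescribed policy $\pi_{h,q_h}$. It leaves $p_0$ and the kernels $K_h$ unchanged. The stage-$t$ score is $R_t=r(S_t,A_t,Y_{t+1})$, and $q_t$ ranges over a finite grid $\mathcal G_t$. As in the source paper, the horizon, score, policy family and grids are fixed.

Let $\mathcal Q$ be the set of all prefixes $\boldsymbol q=(q_0,\ldots,q_t)\in\mathcal G_0\times\cdots\times\mathcal G_t$ with $0\le t<T$, and let $M=|\mathcal Q|$. For such a prefix, put

$$I_{\boldsymbol q}=\mathbf 1\{R_t\le q_t\},\qquad W_{\boldsymbol q}=\prod_{h=0}^{t}\frac{\pi_{h,q_h}(A_h\mid S_h)}{\mu_h(A_h\mid S_h)}.$$

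Its *coverage* $c_{\boldsymbol q}$ is the mean of $I_{\boldsymbol q}$ when $\boldsymbol q$ is deployed. The source paper writes this as $\mathrm{Cov}_t(\boldsymbol q_{0:t})$.

### 2.2 The SCCP procedure

Write $\mathbb P_N f=N^{-1}\sum_{i=1}^N f(\tau_i)$. Let $\widehat W_{\boldsymbol q}\in[0,\infty)$ be the weight computed with an estimate $\widehat\mu$ in place of $\mu$. SCCP estimates coverage by

$$\widehat c_{\boldsymbol q}=\frac{\mathbb P_N[\widehat W_{\boldsymbol q}I_{\boldsymbol q}]}{\mathbb P_N\widehat W_{\boldsymbol q}}\in[0,1]. \tag{3}$$

If all the weights vanish, $\widehat c_{\boldsymbol q}$ may be given any value in $[0,1]$.

For $t=0,\ldots,T-1$, SCCP extends the prefix already chosen by a threshold $\widehat q_t\in\mathcal G_t$ satisfying

$$\widehat c_{\widehat{\boldsymbol q}_{0:t}}\ge 1-\alpha. \tag{4}$$

It chooses among such thresholds by estimated set size, which plays no role below. Let $\mathcal E_N$ be the event that it finds a threshold at every stage. Define the coverage error and the weight error by

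$$\Delta_N=\max_{\boldsymbol q\in\mathcal Q}|\widehat c_{\boldsymbol q}-c_{\boldsymbol q}|,\qquad \eta_N=\max_{\boldsymbol q\in\mathcal Q}\mathbb P_N|\widehat W_{\boldsymbol q}-W_{\boldsymbol q}|.$$

## 3 HOW EXISTING PROOFS HANDLE THE RANDOM DENOMINATOR

Eq. 3 is a self-normalized importance sampling estimator, whose consistency is classical. Three lines of argument are relevant. We omit the subscript $\boldsymbol q$ in this section.

**(i) Passing to the quotient.** The textbook proof applies the law of large numbers to the numerator and denominator and then divides (see Owen, 2025, Section 2.2). The closest earlier proof, Lemma 1 of Anonymous (2026), does this over all prefixes and then perturbs both terms to accommodate $\widehat\mu$. Finite-sample analyses often include a separate bound for the denominator (Kuzborskij et al., 2020; Pournaderi, 2026, Proposition 3.5).

**(ii) Decomposing the error.** The particle-filter literature uses identities of the form

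$$\widehat c-c=\big(\mathbb P_N[\widehat WI]-c\big)-\widehat c\,\big(\mathbb P_N\widehat W-1\big)$$

(Crisan & Doucet, 2002; see also Agapiou et al., 2017, Theorem 2.1). This avoids division. It still calls for two-sided control of both the numerator and the denominator, with the weight error entering each.

**(iii) Checking a sign.** Turning a question about a ratio into one about a linear contrast is the method of Fieller (1954). Proving consistency from the signs of a monotone estimating function on either side of the true value is a standard argument for M-estimators (Huber, 1964; van der Vaart, 1998, Lemma 5.10). Owen (2025) uses the estimating-equation view of self-normalized importance sampling for variance reduction.

We take the third route. It uses two one-sided events per prefix, both of the same form. Separate two-sided control of the numerator and denominator uses four.

The remaining ingredients are shared with the source proof. Prefix likelihood ratios are standard in off-policy evaluation (Precup et al., 2000). Passing from uniform accuracy on a grid to validity of the selected threshold is also standard, and Aldirawi et al. (2026) do so for non-monotone conformal risks with importance weights.

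## 4 METHOD

We compare the population and sample means of the weighted residual $I_{\boldsymbol q}-x$ at a nonrandom level $x$.

### 4.1 Identifying the weighted residual

**Assumption 1** (Overlap)**.** *For every stage $h$ and every $q\in\mathcal G_h$, if $\pi_{h,q}(a\mid s)>0$ then $\mu_h(a\mid s)>0$.*

**Proposition 1** (Residual identification)**.** *Under Assumption 1, for every $\boldsymbol q\in\mathcal Q$ and $x\in\mathbb R$, the variable $W_{\boldsymbol q}(I_{\boldsymbol q}-x)$ is integrable and*

$$\mathbb E_{P_\mu}\big[W_{\boldsymbol q}(I_{\boldsymbol q}-x)\big]=c_{\boldsymbol q}-x. \tag{5}$$

Appendix A.1 contains the proof. The sample counterpart is a rearrangement of Eq. 3:

$$\mathbb P_N\big[\widehat W_{\boldsymbol q}(I_{\boldsymbol q}-x)\big]=(\widehat c_{\boldsymbol q}-x)\,\mathbb P_N\widehat W_{\boldsymbol q}. \tag{6}$$

It also holds when all the weights vanish. All we need to know about $\mathbb P_N\widehat W_{\boldsymbol q}$ is that it is nonnegative.

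### 4.2 Coverage guarantee

**Assumption 2** (Consistent weights)**.** *$\eta_N\to0$ in probability.*

This is Eq. A17 of Anonymous (2026), their formal meaning of consistent estimation of the historical policy (see Appendix B).

**Proposition 2** (Stagewise marginal coverage; Anonymous, 2026)**.** *Under Assumptions 1 and 2, $\Delta_N=o_{\mathbb P}(1)$, and on $\mathcal E_N$,*

$$\min_{0\le t<T}c_{\widehat{\boldsymbol q}_{0:t}}\ge1-\alpha-\Delta_N. \tag{7}$$

*If also $\mathbb P(\mathcal E_N)\to1$, the minimum is at least $1-\alpha-o_{\mathbb P}(1)$. That is, for every $\varepsilon>0$,*

$$\mathbb P\Big(\mathcal E_N\cap\Big\{\min_{0\le t<T}c_{\widehat{\boldsymbol q}_{0:t}}\ge1-\alpha-\varepsilon\Big\}\Big)\longrightarrow1. \tag{8}$$

These are all the conclusions of the original theorem. The original also assumes that the weights are bounded and that $\widehat\mu$ is fitted on independent data. Neither is needed once Assumption 2 holds.

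The proof, in Appendix A.2, places $x$ between the true and estimated coverage. Eqs. 5 and 6 then disagree in sign, which the law of large numbers makes unlikely.

**A finite-sample bound.** Replacing the law of large numbers by a tail inequality quantifies the same argument.

**Proposition 3** (Finite-sample accuracy)**.** *Suppose Assumption 1 holds and $W_{\boldsymbol q}\le B$ for all $\boldsymbol q\in\mathcal Q$. For $0\le\eta<\varepsilon$,*

$$\mathbb P(\Delta_N\ge\varepsilon)\le\mathbb P(\eta_N>\eta)+2M\exp\{-2N(\varepsilon-\eta)^2/B^2\}. \tag{9}$$

*In particular, if $\mu$ is known and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\Delta_N\le B\sqrt{\frac{\log(2M/\delta)}{2N}}. \tag{10}$$

For known $\mu$, Anonymous (2026, Appendix A.2) state the bound $2\varepsilon_N/(1-\varepsilon_N)$, provided that $\varepsilon_N=B\sqrt{\log(4M/\delta)/(2N)}<1$. The bound in Eq. 10 is less than half of theirs and needs no such restriction. It is proved in Appendix A.3.

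## 5 DISCUSSION & FUTURE WORK

The SCCP guarantee follows from a change of measure, a sign inequality and the selection constraint. The original proof was already elementary, and the simplification lies in its central lemma. Its separate steps for the numerator, denominator, quotient and estimated policy become the single display in Eq. 11.

Two limitations carry over from the source paper. The existence of a complete schedule is a hypothesis. Also, $B$ can grow exponentially with $T$, so Proposition 3 may be uninformative at long horizons. Variance-sensitive bounds such as those of Pournaderi (2026) can be tighter, and applying that kind of analysis to Eq. 11 is a natural next step.

## APPENDIX

## A MATHEMATICAL PROOFS

Sections A.1 and A.2 form the entire proof of the main theorem. The only limit theorem they use is the weak law of large numbers: averages of i.i.d. integrable variables converge in probability to their mean.

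### A.1 Proof of Proposition 1

*Proof.* Let $\boldsymbol q$ end at stage $t$. The historical law of the trajectory through $S_{t+1}$ is Eq. 2 with the product stopped at $h=t$. Multiplying it by $W_{\boldsymbol q}$ replaces each $\mu_h$ by $\pi_{h,q_h}$, and overlap ensures that no mass is lost where $\mu_h=0$. Thus $W_{\boldsymbol q}$ is the density of the deployed law of this segment with respect to its historical law. Integrating the bounded function $I_{\boldsymbol q}-x$ gives the claim. $\square$

### A.2 Proof of Proposition 2

*Proof.* Fix $\varepsilon>0$. If $\Delta_N\ge\varepsilon$, then for some $\boldsymbol q\in\mathcal Q$ and sign $\sigma\in\{-1,1\}$, the level $x=c_{\boldsymbol q}+\sigma\varepsilon$ lies between $c_{\boldsymbol q}$ and $\widehat c_{\boldsymbol q}$. Hence $\sigma(\widehat c_{\boldsymbol q}-x)\ge0$ and $x\in[0,1]$. By Eq. 6 and $|I_{\boldsymbol q}-x|\le1$,

$$0\;\le\;\sigma\,\mathbb P_N\big[\widehat W_{\boldsymbol q}(I_{\boldsymbol q}-x)\big]\;\le\;\sigma\,\mathbb P_N\big[W_{\boldsymbol q}(I_{\boldsymbol q}-x)\big]+\eta_N. \tag{11}$$

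For each fixed pair $(\boldsymbol q,\sigma)$, the level $x$ is nonrandom. By Eq. 5, the law of large numbers and Assumption 2, the right side converges in probability to $\sigma(c_{\boldsymbol q}-x)=-\varepsilon$. So Eq. 11 holds for that pair with probability tending to zero. There are $2M$ pairs, and therefore $\mathbb P(\Delta_N\ge\varepsilon)\to0$.

On $\mathcal E_N$, every selected prefix $\boldsymbol q$ satisfies $c_{\boldsymbol q}\ge\widehat c_{\boldsymbol q}-\Delta_N\ge1-\alpha-\Delta_N$ by Eq. 4. This proves Eq. 7. The probability in Eq. 8 is consequently at least $\mathbb P(\mathcal E_N)-\mathbb P(\Delta_N\ge\varepsilon)$, which tends to one. $\square$

### A.3 Proof of Proposition 3

We use Hoeffding (1963, Theorem 2). If $Z_1,\ldots,Z_N$ are i.i.d. with values in an interval of length $B$, then for $u>0$,

$$\mathbb P\Big(N^{-1}\sum_{i=1}^N Z_i-\mathbb EZ_1\ge u\Big)\le e^{-2Nu^2/B^2}.$$

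*Proof.* Suppose $\Delta_N\ge\varepsilon$ and $\eta_N\le\eta$. The derivation of Eq. 11 is deterministic. It gives a pair $(\boldsymbol q,\sigma)$ with $x=c_{\boldsymbol q}+\sigma\varepsilon\in[0,1]$ such that $Z=\sigma W_{\boldsymbol q}(I_{\boldsymbol q}-x)$ satisfies $\mathbb P_NZ\ge-\eta$.

For each fixed pair with $x\in[0,1]$, the variable $Z$ has mean $-\varepsilon$, and $\sigma Z$ lies in $[-Bx,B(1-x)]$, an interval of length $B$. Apply Hoeffding's inequality with $u=\varepsilon-\eta$ and sum over at most $2M$ pairs to obtain Eq. 9. When $\mu$ is known, $\eta_N=0$. Taking $\eta=0$ and equating the bound to $\delta$ gives Eq. 10. $\square$

## B ADDITIONAL DETAILS ON CONSISTENT WEIGHTS

The source paper states its consistency hypothesis informally in the main text and formalizes it in the appendix by the condition we call Assumption 2. The following example shows that the informal wording cannot be read as mere uniform convergence of $\widehat\mu$ to $\mu$.

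Take $T=1$, binary treatments, $S_0$ uniform on $(0,1)$, $R_0=S_0$, and the single threshold $1/2$. Let both the historical and deployed policies choose treatment $1$ with probability $s$ in state $s$. Then $W=1$ and $c=1/2$. Define $\widehat\mu_0(1\mid s)=s/N$ for $s\le N^{-1/4}$, and $\widehat\mu_0(1\mid s)=s$ otherwise. Its uniform error is at most $N^{-1/4}$.

Let $L_N$ count the trajectories with $A_0=1$ and $S_0\le N^{-1/4}$. It is binomial with mean $\sqrt N/2$, so $L_N\to\infty$ in probability. These trajectories have estimated weight $N$ and are covered once $N\ge16$. Every other trajectory has estimated weight at most one. Hence $\widehat c\ge L_N/(L_N+1)\to1$ in probability. For any $\alpha\in(0,1/2)$, SCCP therefore accepts the threshold with probability tending to one, although its coverage is $1/2<1-\alpha$.
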